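# A Short Convergence Proof for Online Channel Gain Cartography With Bounded Iterates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lee, Kim, and Giannakis introduced an online algorithm that builds channel gain maps from a low-rank plus sparse model of the propagation medium. Their main result is that the iterates approach the stationary set of the expected cost almost surely. It assumes bounded i.i.d. data, iterates confined to a compact set, and bounded weights that exceed certain Lipschitz thresholds. This paper gives a short, self-contained proof of that result. Each iterate is compared with the point obtained by removing the sampling noise from the accumulated gradients. Probability enters only through a variance bound, and the rest is a three-step deterministic estimate. The Lipschitz thresholds are not needed: it suffices that the weights be positive and bounded, with running averages bounded away from zero. The proof also bypasses a majorization property used in the original argument, which can fail under the stated hypotheses.**

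***Index Terms*— Almost sure convergence, channel gain cartography, dual averaging, low rank and sparse models.**

## I. Introduction

A cognitive radio that shares spectrum with other users must predict the gains of links it has never measured. Channel gain cartography supplies these predictions by imaging the obstacles that cause shadowing. Lee, Kim, and Giannakis [1] represent the image as a low-rank matrix plus a sparse one, and fit it by batch and online methods. Their main theoretical result [1, Prop. 2] concerns almost sure convergence of the online method, whose cost is neither convex nor smooth.

The present work is devoted to the proof of that result. The argument in [1] follows the analysis of stochastic majorization-minimization in [2]–[4], and imports two key lemmata from [4]. In that approach, a uniform bound on the empirical cost shows that the optimal surrogate values form a quasi-martingale. A bound on successive iterates and a lemma on positive series then close the gap between surrogate and cost. Finally, a limiting surrogate is extracted by compactness. Approximate and weakly convex surrogates were treated in [5] and [6], while [7] and [8] apply stochastic approximation to the parameters of the surrogate.

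Another route is available when all the weights equal one constant. The recursion then reduces to the normal map method of Qiu, Jiang, and Milzarek [9]. Their analysis allows general step sizes, and uses a merit function, time windows, and a martingale maximal inequality. Its proximal parameter is fixed, whereas the weights in [1] can vary with the block, the time, and the current sample.

Here the algorithm is viewed as a form of regularized dual averaging [10], and is analyzed through a *virtual* sequence. Such sequences are well established [11], [12]. The closest precedents are due to Gao *et al.* [13, Lemma 3.2], who bound the distance between actual and virtual iterates in convex composite problems, and to Liu *et al.* [14, Lemma 3], who obtain descent along an auxiliary sequence in nonconvex distributed dual averaging. Steps 1 and 2 of the proof below adapt these two ideas.

The contribution lies in removing the *sampling noise itself*, rather than a compression or consensus error, and in a final averaging step that gives stationarity along the entire sequence. The expected cost then serves as the Lyapunov function on each sample path. This proves [1, Prop. 2] under its own hypotheses of bounded i.i.d. data and compactly confined iterates, with a weaker condition on the weights. No majorization, martingale convergence theorem, uniform law of large numbers, or compactness argument for functions is used.

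Section II recalls the model, and Section III the batch formulation. The online algorithm and the main result appear in Section IV. Section V gives an example in which majorization fails, and Section VI concludes. The proofs are in the Appendix.

*Notations:* Matrices and vectors are set in bold, and $(\cdot)^{\mathcal T}$ denotes transposition. The Euclidean or trace inner product is $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, while $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_1$ are the Frobenius, nuclear, and entrywise $\ell_1$ norms. The subdifferential of a convex function $g$ is $\partial g$. Adding two subgradient inequalities shows that it is *monotone*: $\langle \mathbf u-\mathbf v,\mathbf y-\mathbf x\rangle\ge0$ for $\mathbf u\in\partial g(\mathbf y)$ and $\mathbf v\in\partial g(\mathbf x)$.

## II. System Model and Problem Statement

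Let $\mathbf F\in\mathbb R^{N_x\times N_y}$ collect the attenuation at the points of a spatial grid. After the pathloss is removed, the $m$-th measurement in time slot $t$ is modeled as

$$\check s_m^{(t)}=\langle \mathbf W_m^{(t)},\mathbf F\rangle+\text{noise}\tag{1}$$

where $\mathbf W_m^{(t)}$ is known from the geometry of the link. An estimate of $\mathbf F$ therefore predicts the shadowing on any link. Following [1], the estimate is sought in the form $\mathbf L+\mathbf E$, with $\mathbf L$ of low rank and $\mathbf E$ sparse. Model (1) motivates the costs below, but plays no role in the proofs.

## III. Batch Estimation Using Low Rank and Sparsity

### A. Problem Formulation

Fix $\lambda,\mu\ge0$, a horizon $T$, and a forgetting factor $\beta\in(0,1]$. Put $\bar\beta:=\sum_{\tau=1}^T\beta^{T-\tau}$ and

$$\ell(\mathbf F):=\frac12\sum_{\tau=1}^T\beta^{T-\tau}\sum_m\big(\langle\mathbf W_m^{(\tau)},\mathbf F\rangle-\check s_m^{(\tau)}\big)^2 .$$

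The convex estimator of [1] and its factorized version, with $\mathbf P\in\mathbb R^{N_x\times\rho}$ and $\mathbf Q\in\mathbb R^{N_y\times\rho}$, are

$$\text{(P1)}\quad\min_{\mathbf L,\mathbf E}\ \ell(\mathbf L+\mathbf E)+\lambda\bar\beta\|\mathbf L\|_*+\mu\bar\beta\|\mathbf E\|_1$$

$$\text{(P2)}\quad\min_{\mathbf P,\mathbf Q,\mathbf E}\ \ell(\mathbf P\mathbf Q^{\mathcal T}+\mathbf E)+\frac{\lambda\bar\beta}2\big(\|\mathbf P\|_F^2+\|\mathbf Q\|_F^2\big)+\mu\bar\beta\|\mathbf E\|_1 .$$

### B. Global Optimality

The following certificate [1, Prop. 1] explains the interest of stationary points. It is of a standard kind [15], [16], and is included with a direct proof for completeness. The main result does not depend on it.

**Proposition 1:** *Let $(\bar{\mathbf P},\bar{\mathbf Q},\bar{\mathbf E})$ be stationary for (P2). Set $\bar{\mathbf L}:=\bar{\mathbf P}\bar{\mathbf Q}^{\mathcal T}$ and $\mathbf G:=\nabla\ell(\bar{\mathbf L}+\bar{\mathbf E})$. If $\|\mathbf G\|\le\lambda\bar\beta$, then $(\bar{\mathbf L},\bar{\mathbf E})$ is a global minimizer of (P1).*

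*Proof:* See Appendix A.

## IV. Online Algorithm

### A. Stochastic Approximation Recursion

Let $\beta=1$, and suppose that slot $t$ delivers the data $\boldsymbol\xi_t:=\{\check s_m^{(t)},\mathbf W_m^{(t)}\}_{m=1}^M\in\Xi$. Stack the entries of $(\mathbf P,\mathbf Q,\mathbf E)$ in a vector $\mathbf x\in\mathbb R^n$, and define

$$g_1(\mathbf x,\boldsymbol\xi_t):=\frac12\sum_{m=1}^M\big(\langle\mathbf W_m^{(t)},\mathbf P\mathbf Q^{\mathcal T}+\mathbf E\rangle-\check s_m^{(t)}\big)^2$$

$$g_2(\mathbf x):=\frac\lambda2\big(\|\mathbf P\|_F^2+\|\mathbf Q\|_F^2\big)+\mu\|\mathbf E\|_1 .$$

Table I restates the recursion of [1, Table II]. There, $\nabla_i^{(t)}$ is the gradient of $g_1(\cdot,\boldsymbol\xi_t)$ at $\mathbf x_{t-1}$ with respect to block $i\in\{\mathbf P,\mathbf Q,\mathbf E\}$, and $\mathrm{soft}(z;a):=\mathrm{sgn}(z)\max\{|z|-a,0\}$ acts entrywise.

**TABLE I. Slot $t\ge1$ of the online algorithm, started from $\mathbf x_0$ with $\bar\eta_i^{(0)}=0$ and $\mathbf Z_0=\mathbf 0$**

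| Variable | Update |
|---|---|
| Weights | Choose $\eta_i^{(t)}>0$ and set $\bar\eta_i^{(t)}=\bar\eta_i^{(t-1)}+\eta_i^{(t)}$ |
| $\mathbf P$ | $\mathbf P_t=\mathbf P_{t-1}-(\nabla_{\mathbf P}^{(t)}+\lambda\mathbf P_{t-1})/(\bar\eta_{\mathbf P}^{(t)}+\lambda t)$ |
| $\mathbf Q$ | $\mathbf Q_t=\mathbf Q_{t-1}-(\nabla_{\mathbf Q}^{(t)}+\lambda\mathbf Q_{t-1})/(\bar\eta_{\mathbf Q}^{(t)}+\lambda t)$ |
| $\mathbf Z$ | $\mathbf Z_t=(\bar\eta_{\mathbf E}^{(t-1)}\mathbf Z_{t-1}+\eta_{\mathbf E}^{(t)}\mathbf E_{t-1}-\nabla_{\mathbf E}^{(t)})/\bar\eta_{\mathbf E}^{(t)}$ |
| $\mathbf E$ | $\mathbf E_t=\mathrm{soft}(\mathbf Z_t;\mu t/\bar\eta_{\mathbf E}^{(t)})$ |

As is implicit in [1], the algorithm has no access to future data. For i.i.d. data, this means that $\boldsymbol\xi_t$ is independent of the $\sigma$-field $\mathcal F_{t-1}$ generated by $\mathbf x_0$ and the data and weights of earlier slots. The weights of slot $t$ may depend on $\boldsymbol\xi_t$.

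The analysis uses the updates through a single identity. Clearing denominators in Table I and telescoping gives

$$(\bar\eta_{\mathbf P}^{(t)}+\lambda t)\mathbf P_t=\sum_{\tau=1}^t\big(\eta_{\mathbf P}^{(\tau)}\mathbf P_{\tau-1}-\nabla_{\mathbf P}^{(\tau)}\big),\qquad
\bar\eta_{\mathbf E}^{(t)}\mathbf Z_t=\sum_{\tau=1}^t\big(\eta_{\mathbf E}^{(\tau)}\mathbf E_{\tau-1}-\nabla_{\mathbf E}^{(\tau)}\big)$$

and the first formula holds for $\mathbf Q$ as well. By soft thresholding, $\bar\eta_{\mathbf E}^{(t)}(\mathbf Z_t-\mathbf E_t)$ is a subgradient of $t\mu\|\cdot\|_1$ at $\mathbf E_t$. Let $\mathbf D_t$ be the diagonal matrix with entries $\eta_i^{(t)}$ on block $i$. The three blocks then combine into

$$\sum_{\tau=1}^t\big[\nabla g_1(\mathbf x_{\tau-1},\boldsymbol\xi_\tau)+\mathbf D_\tau(\mathbf x_t-\mathbf x_{\tau-1})\big]+t\mathbf v_t=\mathbf 0,\qquad \mathbf v_t\in\partial g_2(\mathbf x_t).\tag{2}$$

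### B. Convergence

Let $L_i>0$ be a Lipschitz constant of $\nabla_i g_1$ as a function of block $i$ alone, over the bounded region considered, and put $L_{\min}:=\min_iL_i$. The hypotheses of [1, Prop. 2] are as follows.

- **(a1)** The data $\{\boldsymbol\xi_t\}$ are i.i.d.
- **(a2)** The iterates $\{\mathbf x_t\}_{t\ge1}$ lie in a fixed compact set $\mathcal X$.
- **(a3)** The set $\Xi$ is bounded.
- **(a4)** For some $c\ge0$, $\bar\eta_i^{(t)}\ge ct$ for all $i,t$.
- **(a5)** For some $c'>0$, $L_i^2/L_{\min}\le\eta_i^{(t)}\le c'$ for all $i,t$.

Since $L_i^2/L_{\min}\ge L_{\min}$, hypothesis (a5) implies the following weaker condition, with $c=L_{\min}$.

- **(a6)** For some $c,c'>0$, which may depend on the sample path, $\bar\eta_i^{(t)}\ge ct$ and $0<\eta_i^{(t)}\le c'$ for all $i,t$.

Define $f(\mathbf x):=\mathbb E[g_1(\mathbf x,\boldsymbol\xi_1)]$. The expected cost $C:=f+g_2$ is the population version of (P2) with $\beta=1$. By (a3), $g_1$ is a polynomial in $\mathbf x$ with bounded random coefficients. Hence $f$ is a polynomial, and $\nabla f(\mathbf x)=\mathbb E[\nabla g_1(\mathbf x,\boldsymbol\xi_1)]$. The stationary set of $C$ is

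$$\bar{\mathcal X}:=\{\mathbf x:\ -\nabla f(\mathbf x)\in\partial g_2(\mathbf x)\}.$$

Because $g_2$ is convex, these are exactly the points where every directional derivative of $C$ is nonnegative, which is the definition used in [1].

**Proposition 2:** *Let $\{\mathbf x_t\}$ be generated by the online algorithm of Section IV-A. Assume (a1)–(a5) or, more generally, (a1)–(a3) and (a6). Then, almost surely, $\nabla f(\mathbf x_t)+\mathbf v_t\to\mathbf 0$ and*

$$\lim_{t\to\infty}\ \inf_{\bar{\mathbf x}\in\bar{\mathcal X}}\|\mathbf x_t-\bar{\mathbf x}\|=0.\tag{3}$$

*Proof:* See Appendix B.

Equation (3) is the conclusion [1, (43)]. The first limit adds that a subgradient of $C$ at the iterate itself tends to zero.

*Remark 1 (Recomputed Constants):* The listing in [1, Table II] recomputes positive values $L_i^{(t)}$ in every slot. If (a5) is read with these values, then (a6) still follows from (a5) and (a4) with $c>0$. When $\lambda>0$, even $c=0$ is allowed in this reading. To see this, move the quadratic part of $g_2$ into $f$, and add $\lambda$ to the weights of $\mathbf P$ and $\mathbf Q$. Identity (6) below is preserved, with the same noise term. The remaining weight satisfies $\eta_{\mathbf E}^{(t)}\ge L_{\mathbf E}^{(t)}=\sum_m\|\mathbf W_m^{(t)}\|_F^2>0$, so $\inf_t\bar\eta_{\mathbf E}^{(t)}/t>0$ almost surely by the strong law of large numbers. Appendix B then applies unchanged.

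## V. A Numerical Example

The proof in [1] relies on the surrogate

$$\check g_1(\mathbf x):=g_1(\mathbf x_{t-1},\boldsymbol\xi_t)+\langle\nabla g_1(\mathbf x_{t-1},\boldsymbol\xi_t),\mathbf x-\mathbf x_{t-1}\rangle+\tfrac12\langle\mathbf x-\mathbf x_{t-1},\mathbf D_t(\mathbf x-\mathbf x_{t-1})\rangle$$

being an upper bound on $g_1(\cdot,\boldsymbol\xi_t)$ [1, Lemma 2, (p1)]. Hypothesis (a5) does not ensure this.

Take $N_x=N_y=\rho=M=1$ and $W=\check s=1$, so that $g_1=\frac12(pq+e-1)^2$. On the cube $(-1.1,1.1)^3$, the value $5/4$ is a valid Lipschitz constant for each block. Thus (a5) permits $\mathbf D_t=\frac54\mathbf I$. Both $g_1$ and its gradient vanish at $\mathbf x_{t-1}=(1,1,0)$, and at $\mathbf x=(0,1,-1)$ one finds

$$\check g_1(\mathbf x)=\tfrac54<2=g_1(\mathbf x).$$

The recomputed constants of Remark 1 all equal $1$ here, and permit the still smaller value $\check g_1(\mathbf x)=1$.

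The discrepancy arises in [1, (60)], where blockwise Lipschitz bounds are combined into a joint bound without the cross terms. Larger weights would restore majorization, at the price of a stronger hypothesis. Proposition 2 shows that the convergence statement holds without such a change.

## VI. Conclusion

For bounded i.i.d. data and iterates in a compact set, the online cartography algorithm of [1] approaches the stationary set of the expected cost almost surely, provided that its weights are positive and bounded and their running averages stay away from zero. This was derived from a variance bound and a descent inequality along a virtual sequence. As in [1], boundedness of the iterates is assumed, and convergence to a single point is not asserted.

## Appendix

### A. Proof of Proposition 1

Stationarity in $\mathbf P$ and $\mathbf Q$ reads $\mathbf G\bar{\mathbf Q}=-\lambda\bar\beta\bar{\mathbf P}$ and $\mathbf G^{\mathcal T}\bar{\mathbf P}=-\lambda\bar\beta\bar{\mathbf Q}$. Taking inner products with $\bar{\mathbf P}$ and $\bar{\mathbf Q}$, whose columns are denoted by $\bar{\mathbf p}_j$ and $\bar{\mathbf q}_j$, gives

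$$-\langle\mathbf G,\bar{\mathbf L}\rangle=\frac{\lambda\bar\beta}2\big(\|\bar{\mathbf P}\|_F^2+\|\bar{\mathbf Q}\|_F^2\big)\ge\lambda\bar\beta\sum_j\|\bar{\mathbf p}_j\|\|\bar{\mathbf q}_j\|\ge\lambda\bar\beta\|\bar{\mathbf L}\|_*.\tag{4}$$

For arbitrary $\mathbf L$ and $\mathbf E$, one then has

$$\begin{aligned}
\langle\mathbf G,\bar{\mathbf L}\rangle+\lambda\bar\beta\|\bar{\mathbf L}\|_*&\le0\le\langle\mathbf G,\mathbf L\rangle+\lambda\bar\beta\|\mathbf L\|_*\\
\langle\mathbf G,\bar{\mathbf E}\rangle+\mu\bar\beta\|\bar{\mathbf E}\|_1&\le\langle\mathbf G,\mathbf E\rangle+\mu\bar\beta\|\mathbf E\|_1\\
\ell(\bar{\mathbf L}+\bar{\mathbf E})-\langle\mathbf G,\bar{\mathbf L}+\bar{\mathbf E}\rangle&\le\ell(\mathbf L+\mathbf E)-\langle\mathbf G,\mathbf L+\mathbf E\rangle .
\end{aligned}$$

The first line uses (4) and $|\langle\mathbf G,\mathbf L\rangle|\le\|\mathbf G\|\|\mathbf L\|_*$. The second is stationarity in $\mathbf E$, and the third is convexity of $\ell$. Their sum is the claim. ∎

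### B. Proof of Proposition 2

Define the gradient noise and its running mean by

$$\boldsymbol\epsilon_t:=\nabla g_1(\mathbf x_{t-1},\boldsymbol\xi_t)-\nabla f(\mathbf x_{t-1}),\qquad\bar{\boldsymbol\epsilon}_t:=\frac1t\sum_{\tau=1}^t\boldsymbol\epsilon_\tau .$$

Two lemmata are needed. The first is the classical second-moment argument for the strong law of large numbers.

**Lemma 1:** *Under (a1)–(a3), it holds almost surely that*

$$\sum_{t\ge1}\frac{\|\bar{\boldsymbol\epsilon}_t\|^2}t<\infty\qquad\text{and}\qquad\bar{\boldsymbol\epsilon}_t\to\mathbf 0.\tag{5}$$

*Proof:* The term $\boldsymbol\epsilon_1/t$ affects neither claim, so $\boldsymbol\epsilon_1$ may be replaced by zero. By (a2) and (a3), $\|\boldsymbol\epsilon_t\|\le\sigma$ for a constant $\sigma$. Since $\boldsymbol\epsilon_t$ is $\mathcal F_t$-measurable and $\mathbb E[\boldsymbol\epsilon_t\mid\mathcal F_{t-1}]=\mathbf 0$, the noise terms are orthogonal, and

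$$\mathbb E\|\bar{\boldsymbol\epsilon}_t\|^2\le\sigma^2/t .$$

Thus $\sum_t\|\bar{\boldsymbol\epsilon}_t\|^2/t$ and $\sum_k\|\bar{\boldsymbol\epsilon}_{k^2}\|^2$ have finite means, and are finite almost surely. For $k^2\le t<(k+1)^2$, one has $\|\bar{\boldsymbol\epsilon}_t\|\le\|\bar{\boldsymbol\epsilon}_{k^2}\|+2\sigma/k$, which tends to zero. ∎

In terms of $\bar{\boldsymbol\epsilon}_t$, identity (2) becomes

$$\sum_{\tau=1}^t\big[\nabla f(\mathbf x_{\tau-1})+\mathbf D_\tau(\mathbf x_t-\mathbf x_{\tau-1})\big]+t\mathbf v_t=-t\bar{\boldsymbol\epsilon}_t,\qquad\mathbf v_t\in\partial g_2(\mathbf x_t).\tag{6}$$

The second lemma is deterministic.

**Lemma 2:** *Let $f:\mathbb R^n\to\mathbb R$ have a gradient that is Lipschitz on bounded sets, and let $g_2:\mathbb R^n\to\mathbb R$ be convex. Let the symmetric matrices $\mathbf D_t$ satisfy $\|\mathbf D_t\|\le c'$ and $\mathbf H_t:=\sum_{\tau=1}^t\mathbf D_\tau\succeq ct\mathbf I$, with $c>0$. If $\{\mathbf x_t\}$ is bounded and (5) and (6) hold, then $\nabla f(\mathbf x_t)+\mathbf v_t\to\mathbf 0$.*

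*Proof:* Put $\mathbf y_0:=\mathbf x_0$. For $t\ge1$, let the virtual iterate $\mathbf y_t$ minimize the strongly convex function

$$\mathbf y\mapsto\sum_{\tau=1}^t\Big[\langle\nabla f(\mathbf x_{\tau-1}),\mathbf y\rangle+\tfrac12\langle\mathbf y-\mathbf x_{\tau-1},\mathbf D_\tau(\mathbf y-\mathbf x_{\tau-1})\rangle\Big]+t\,g_2(\mathbf y).$$

Its optimality condition is (6) without the noise:

$$\sum_{\tau=1}^t\big[\nabla f(\mathbf x_{\tau-1})+\mathbf D_\tau(\mathbf y_t-\mathbf x_{\tau-1})\big]+t\mathbf u_t=\mathbf 0,\qquad\mathbf u_t\in\partial g_2(\mathbf y_t).\tag{7}$$

Write $\delta_t:=\|\mathbf x_t-\mathbf y_t\|$ and $\mathbf d_t:=\mathbf y_t-\mathbf y_{t-1}$.

*Step 1: The two sequences are close.* Subtracting (7) from (6) gives

$$\mathbf H_t(\mathbf x_t-\mathbf y_t)+t(\mathbf v_t-\mathbf u_t)=-t\bar{\boldsymbol\epsilon}_t .$$

Take the inner product with $\mathbf x_t-\mathbf y_t$. Monotonicity of $\partial g_2$ yields $\delta_t\le\|\bar{\boldsymbol\epsilon}_t\|/c$, so by (5),

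$$\sum_{t\ge1}\frac{\delta_t^2}t<\infty\qquad\text{and}\qquad\delta_t\to0.\tag{8}$$

In particular, one closed ball contains all $\mathbf x_t$ and $\mathbf y_t$. Let $\kappa$ be a Lipschitz constant of $\nabla f$ on this ball. Each map $\mathbf h_t(\mathbf x):=\nabla f(\mathbf x)-\mathbf D_t\mathbf x$ is then Lipschitz on the ball with constant $K:=\kappa+c'$.

*Step 2: The virtual sequence descends, up to a summable error.* For $t\ge2$, subtract (7) at time $t-1$ from (7) at time $t$, and rearrange to obtain

$$\nabla f(\mathbf y_{t-1})+\mathbf u_t=-\mathbf H_t\mathbf d_t-(t-1)(\mathbf u_t-\mathbf u_{t-1})+\mathbf h_t(\mathbf y_{t-1})-\mathbf h_t(\mathbf x_{t-1}).\tag{9}$$

For $t\ge\max\{2,2\kappa/c\}$, the cost $C=f+g_2$ therefore satisfies

$$\begin{aligned}
C(\mathbf y_t)-C(\mathbf y_{t-1})&\overset{\text{(i1)}}\le\langle\nabla f(\mathbf y_{t-1})+\mathbf u_t,\mathbf d_t\rangle+\frac\kappa2\|\mathbf d_t\|^2\\
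&\overset{\text{(i2)}}\le-\Big(ct-\frac\kappa2\Big)\|\mathbf d_t\|^2+K\delta_{t-1}\|\mathbf d_t\|\\
&\overset{\text{(i3)}}\le-\frac{ct}2\|\mathbf d_t\|^2+\frac{K^2\delta_{t-1}^2}{ct}.
\end{aligned}\tag{10}$$

Here (i1) combines Taylor's bound for $f$ with the subgradient inequality for $g_2$ at $\mathbf y_t$. Inequality (i2) follows from (9) and $\langle\mathbf u_t-\mathbf u_{t-1},\mathbf d_t\rangle\ge0$. Inequality (i3) uses $\kappa/2\le ct/4$ and $ab\le a^2/(ct)+ct\,b^2/4$.

The last term in (10) is summable by (8), and the continuous function $C$ is bounded on the ball. Summing (10) gives

$$\sum_{t\ge1}t\|\mathbf d_t\|^2<\infty.\tag{11}$$

*Step 3: The residual vanishes.* Dividing (6) by $t$ and rearranging shows that

$$\nabla f(\mathbf x_t)+\mathbf v_t=-\bar{\boldsymbol\epsilon}_t+\frac1t\sum_{\tau=1}^t\big[\mathbf h_\tau(\mathbf x_t)-\mathbf h_\tau(\mathbf x_{\tau-1})\big].$$

Since $\|\mathbf x_t-\mathbf x_{\tau-1}\|\le\delta_t+\delta_{\tau-1}+\sum_{k=\tau}^t\|\mathbf d_k\|$, it follows that

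$$\|\nabla f(\mathbf x_t)+\mathbf v_t\|\le\|\bar{\boldsymbol\epsilon}_t\|+K\delta_t+\frac Kt\sum_{\tau=1}^t\delta_{\tau-1}+\frac Kt\sum_{k=1}^tk\|\mathbf d_k\| .$$

The first three terms tend to zero by (5) and (8). For the fourth, the Cauchy–Schwarz inequality gives

$$\Big(\frac1t\sum_{k=1}^tk\|\mathbf d_k\|\Big)^2\le\sum_{k=1}^t\frac kt\cdot k\|\mathbf d_k\|^2 .$$

The right side tends to zero by (11) and dominated convergence, because each factor $k/t$ is at most one and vanishes as $t\to\infty$. ∎

To finish the proof of Proposition 2, fix a sample path on which (a2), (a6), and (5) hold. By Lemma 1, almost every path qualifies. The function $f$ is a polynomial, and (a6) supplies the bounds on $\mathbf D_t$ and $\mathbf H_t$. Lemma 2 thus gives $\nabla f(\mathbf x_t)+\mathbf v_t\to\mathbf 0$.

Suppose that $\mathbf x_t\to\bar{\mathbf x}$ along a subsequence. Then $\mathbf v_t\to-\nabla f(\bar{\mathbf x})$ along it. Passing to the limit in $g_2(\mathbf z)\ge g_2(\mathbf x_t)+\langle\mathbf v_t,\mathbf z-\mathbf x_t\rangle$, for each $\mathbf z$, shows that $\bar{\mathbf x}\in\bar{\mathcal X}$. By (a2), every subsequence of $\{\mathbf x_t\}$ has a further subsequence that converges, and its limit lies in $\bar{\mathcal X}$. This proves (3). ∎
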